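# A LOGARITHMIC RELATION BETWEEN DISCRETIZATION AND REGULARIZATION FOR A CLASS OF ILL-POSED VECTOR OPTIMIZATION PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common minimizer of several convex functionals can be approximated by adding their derivatives with weights $\alpha^{\lambda_j}$, regularizing with parameter $\alpha$, and projecting onto finite-dimensional subspaces. The known convergence condition ties the approximation error $\gamma_n$ to a power of $\alpha$. We ask how far a good choice of subspaces can weaken it. We consider functionals on a real Hilbert space that have a unique common minimizer and are comparable to compact quadratic forms, the first of infinite rank. We construct nested subspaces, independent of the solution, for which $\gamma_n\ln^{1+\varepsilon}(1/\alpha)\to0$ suffices, together with the usual noise condition. We also construct two quadratic forms for which $\gamma_n\ln^{1-\varepsilon}(1/\alpha)\to0$ is insufficient for every such choice of subspaces. For mildly ill-posed systems with a source condition, we obtain rates that require no relation between $\alpha$ and $n$.

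## 1. INTRODUCTION

Let $X$ be a real separable Hilbert space of infinite dimension. Let $\varphi_0,\dots,\varphi_N$, $N\ge1$, be continuous convex functionals on $X$ with Gâteaux derivatives $A_j$ and a common minimizer $u$. The available data are monotone hemicontinuous operators $A_j^h$ such that
$$\|A_j^h(x)-A_j(x)\|\le hg(\|x\|),\qquad x\in X,\tag{1.1}$$
where $g$ is bounded on bounded sets.

Buong [1] regularized this problem by a single equation, in which the $j$-th operator has the weight $\alpha^{\lambda_j}$. Here $0<\alpha\le1$ and $0=\lambda_0<\lambda_1<\dots<\lambda_N<1$. On a finite-dimensional subspace $Y$, with orthogonal projection $P_Y$, the equation reads
$$\sum_{j=0}^N\alpha^{\lambda_j}P_YA_j^h(x)+\alpha x=0,\qquad x\in Y.\tag{1.2}$$
We denote its unique solution by $x_\alpha^h(Y)$. For exact data we write $x_\alpha(Y)$; this element minimizes $\sum_j\alpha^{\lambda_j}\varphi_j+\frac\alpha2\|\cdot\|^2$ on $Y$.

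A *Galerkin sequence* is an increasing sequence of finite-dimensional subspaces $X_n$ with dense union. Put $\gamma_n=\operatorname{dist}(u,X_n)$. Thuy and Buong [11] studied (1.2) in reflexive Banach spaces, with the convergence conditions
$$\alpha\to0,\qquad h/\alpha\to0,\qquad \gamma_n/\alpha\to0.\tag{1.3}$$

For one compact linear equation, some relation between $\alpha$ and $n$ is needed when the subspaces are badly chosen [9], but none is needed for eigenspaces. In (1.2) the operator changes with $\alpha$, and so do its eigenspaces. This suggests a question: *can the last condition in (1.3) still be removed by choosing the subspaces well, and if not, how weak can it be made?* The subspaces may depend on the operators, but not on the unknown $u$.

We study this question under the following assumption. There are compact self-adjoint operators $B_j\ge0$, with $B_0$ of infinite rank and $\sum_jB_j$ injective, and a constant $M\ge1$ such that
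$$M^{-1}\langle B_jz,z\rangle\le2\big(\varphi_j(u+z)-\varphi_j(u)\big)\le M\langle B_jz,z\rangle,\qquad z\in X.\tag{1.4}$$
The common minimizer is then unique. Set
$$L(\alpha)=3+\ln\frac1\alpha,\qquad K^+(\alpha)=L(\alpha)\ln^2L(\alpha),\qquad K^-(\alpha)=\frac{L(\alpha)}{\ln L(\alpha)}.$$

Theorem 2 gives a Galerkin sequence for which $\gamma_n/\alpha\to0$ can be replaced by $K^+(\alpha)\gamma_n\to0$. Theorem 3 gives two quadratic forms for which no Galerkin sequence allows a factor $o(K^-(\alpha))$ in place of $K^+(\alpha)$. Thus the relation cannot be removed in general, and the critical power of the logarithm is $1$. A factor $\ln^3L(\alpha)$ remains between the two bounds.

We use the notation
$$B(\alpha)=\sum_{j=0}^N\alpha^{\lambda_j}B_j,\qquad |x|_\alpha^2=\langle B(\alpha)x,x\rangle,\qquad s_\alpha(Y)=\min_{v\in Y,\ \|v\|=1}|v|_\alpha,$$
with $B(0)=B_0$. The eigenvalues of $B_0$ and $B(1)$, in decreasing order, are $\tau_n$ and $\rho_n$. Except in the example for Theorem 3, we rescale the $B_j$ and enlarge $M$ so that $\|B(1)\|\le1$. The positive constants $c,C$ may change from line to line and do not depend on $\alpha$, $h$ or the running indices. We write $a\asymp b$ if $cb\le a\le Cb$.

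## 2. MAIN RESULT

Let $K\ge1$. We call $Y$ *$(\alpha,K)$-regular* if for every $y\in X$ there is $v\in Y$ with
$$\|y-v\|\le K\|y\|,\qquad |y-v|_\alpha\le Ks_\alpha(Y)\|y\|.\tag{2.1}$$
For a fixed operator this is essentially Natterer's condition [6]. It controls the error of (1.2) as follows.

**Theorem 1.** *Let (1.1) and (1.4) hold, and let $Y$ be $(\alpha,K)$-regular. Put $\beta(\alpha)^2=\alpha\langle(B(\alpha)+\alpha I)^{-1}u,u\rangle$. Then*
$$\|x_\alpha(Y)-u\|\le C\big(K\operatorname{dist}(u,Y)+\beta(\alpha)\big),\tag{2.2}$$
$$\|x_\alpha^h(Y)-x_\alpha(Y)\|\le(N+1)\,g(\|x_\alpha(Y)\|)\,h/\alpha,\tag{2.3}$$
*where $C$ depends only on $M$. Moreover, $\beta(\alpha)\to0$ as $\alpha\to0$.*

*Proof.* Write $x=x_\alpha(Y)$, $\gamma=\operatorname{dist}(u,Y)$, $\|z\|_*^2=|z|_\alpha^2+\alpha\|z\|^2$ and $s^2=s_\alpha(Y)^2+\alpha$. Applying (2.1) to $u-P_Yu$, we find $v\in Y$ with $\|u-v\|\le K\gamma$ and $\|u-v\|_*\le Ks\gamma$. The minimality of $x$ and (1.4) give
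$$M^{-1}\|x-u\|_*^2\le M\|v-u\|_*^2+2\alpha\langle u,v-x\rangle\le M(Ks\gamma)^2+2\sqrt\alpha\,\beta(\alpha)\|x-v\|_*.$$
Hence $\|x-v\|_*\le C(Ks\gamma+\sqrt\alpha\,\beta(\alpha))$. Since $s\|x-v\|\le\|x-v\|_*$ and $s\ge\sqrt\alpha$, we obtain (2.2).

For (2.3), subtract the exact equation from (1.2), pair with $x_\alpha^h(Y)-x$, and use the monotonicity of $A_j^h$ and (1.1) at $x$.

Finally, $B(\alpha)\ge\alpha^{\lambda_N}B(1)$. Thus $\beta(\alpha)^2\le\eta\langle(B(1)+\eta I)^{-1}u,u\rangle$ with $\eta=\alpha^{1-\lambda_N}$. This tends to zero because $B(1)$ is injective. ■

For a single linear equation, regularized projection methods are analysed in [4, 8], with parameter choices tied to powers of the discretization error. Conditions for convergence without regularization are surveyed in [5], and divergence on unsuitable subspaces is shown in [9, 10]. Here one subspace must satisfy (2.1) for the whole noncommuting family $B(\alpha)$.

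Our construction combines two known ideas. One is the maximal-volume principle for a single matrix [2, 3]. The other is to maximize a product of linear forms and study it along a rotation, as in the proofs of the zone theorem by Ortega-Moreno [7] and Zhao [12].

Let $\mu_k$, $k\ge0$, be proportional to $1/K^+(e^{-k})=1/((k+3)\ln^2(k+3))$, with $\sum_k\mu_k=1$.

**The rule.** Among the subspaces of dimension $n$, choose $Y_n$ to maximize
$$F(Y)=\sum_{k\ge0}\mu_k\ln\det\big(P_YB(e^{-k})|_Y\big).$$

To see that a maximizer exists, consider $\sum_k\mu_k\ln\det(\langle B(e^{-k})x_a,x_b\rangle)_{a,b}$ for $x_1,\dots,x_n$ in the unit ball. Each determinant is weakly continuous and at most $1$. The sum is therefore weakly upper semicontinuous and attains its maximum, which is finite because $B_0$ has infinite rank. By Hadamard's inequality, the sum at an independent family is at most $F(\operatorname{span}\{x_a\})$, with equality for orthonormal families. So the span of a maximizing family maximizes $F$.

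Write $|\cdot|_{(k)}=|\cdot|_{e^{-k}}$, and let $\Pi_k$ be the projection onto $Y_n$ that is orthogonal for this norm. For unit vectors $x\in Y_n$ and $y\perp Y_n$, put
$$d_k=\min_{w\in Y_n\cap x^\perp}|x-w|_{(k)},\qquad a_k=\langle\Pi_ky,x\rangle,\qquad b_k=\frac{|y-\Pi_ky|_{(k)}}{d_k},\qquad c_k=a_k+\mathrm ib_k.$$

**Lemma 1.** *For every complex $\zeta$ with $\operatorname{Im}\zeta\le0$,*
$$\sum_k\mu_k\ln|1+c_k\zeta|\le\ln|1+\mathrm i\zeta|.\tag{2.4}$$
*Moreover, $|c_k|\le3/\mu_k$ for all $k$, and $\sum_k\mu_kb_k\le1$.*

*Proof.* Let $t$ be real. Modulo $Y_n\cap x^\perp$, the vector $x+ty$ equals $(1+ta_k)x+t(y-\Pi_ky)$. Its distance from $Y_n\cap x^\perp$ in the norm $|\cdot|_{(k)}$ is therefore $d_k|1+c_kt|$. Consequently, replacing $Y_n$ by $(Y_n\cap x^\perp)\oplus\mathbb R(x+ty)$ multiplies the $k$-th determinant by $|1+c_kt|^2/(1+t^2)$. The rule gives (2.4) for real $\zeta$.

If $\operatorname{Im}c\ge0$, then $1+c\zeta$ has no zero in the open lower half-plane, and $\ln|1+c\zeta|$ is there the Poisson integral of its boundary values. Integrating the real inequality proves (2.4). Termwise integration is justified by the bound
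$$2\ln|1+c_kt|\le\ln(1+t^2)-\ln\det\big(P_{Y_n}B(e^{-k})|_{Y_n}\big)$$
and the finiteness of $F(Y_n)$.

At $\zeta=-\mathrm ir$, $r>0$, we get
$$\sum_k\mu_k\ln\big((1+b_kr)^2+a_k^2r^2\big)\le2r,$$
and all the terms are nonnegative. Taking $r=\mu_k$ gives $1+\mu_k^2|c_k|^2\le e^2$. Dividing by $r$ and letting $r\to0$ gives $\sum_k\mu_kb_k\le1$. ■

**Lemma 2.** *For all $n$ and $\alpha\in(0,1]$, the space $Y_n$ is $\big(\alpha,CK^+(\max\{\alpha,\tau_{n+1}\})\big)$-regular, and $s_0(Y_n)>0$. Also, $\operatorname{dist}(z,Y_n)\to0$ for every $z\in X$.*

*Proof.* Let $y\perp Y_n$ be a unit vector. Apply Lemma 1 first with arbitrary $x$, and then with $x$ minimizing $|x|_{(k)}$. This gives
$$\|\Pi_ky\|\le3/\mu_k,\qquad |y-\Pi_ky|_{(k)}\le3s_{e^{-k}}(Y_n)/\mu_k.\tag{2.5}$$
As $I-\Pi_k$ vanishes on $Y_n$, this space is $(e^{-k},4/\mu_k)$-regular.

If $\alpha\le\alpha'$ and $s_\alpha(Y)\ge s_{\alpha'}(Y)/2$, then $(\alpha',K)$-regularity implies $(\alpha,2K)$-regularity. For $e^{-k-1}<\alpha\le e^{-k}$ we have $B(\alpha)\ge e^{-1}B(e^{-k})$. Hence $Y_n$ is $(\alpha,C_0K^+(\alpha))$-regular for all $\alpha$, with an absolute constant $C_0$.

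By the approximation property of singular values, $\sup_{\|y\|\le1}\inf_{v\in Y_n}|y-v|_0\ge\tau_{n+1}^{1/2}$. Therefore
$$s_\alpha(Y_n)^2\ge\frac{\tau_{n+1}}{C_0^2K^+(\alpha)^2},\qquad s_0(Y_n)^2\ge s_\alpha(Y_n)^2-\alpha^{\lambda_1}.$$
The function $\alpha^{\lambda_1/2}K^+(\alpha)^2$ is bounded. Thus, for $\bar\alpha=(c\tau_{n+1})^{2/\lambda_1}$ with $c$ small enough, we have $s_0(Y_n)^2\ge s_{\bar\alpha}(Y_n)^2/2>0$. It follows that $Y_n$ is $(\alpha,2C_0K^+(\bar\alpha))$-regular for every $\alpha\le\bar\alpha$. Since $K^+$ is decreasing and $K^+(\bar\alpha)\le CK^+(\tau_{n+1})$, the first assertion follows.

It suffices to prove the last assertion for unit vectors $z=B(1)^{1/2}f$. Suppose that $\operatorname{dist}(z,Y_n)\ge\delta>0$ along a subsequence. Write $z=px+qy$ with unit vectors $x\in Y_n$ and $y\perp Y_n$, where $0\le p\le1$ and $q\ge\delta$. For fixed $k$, (2.5) and $s_1(Y_n)^2\le\rho_n$ give
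$$|q-pa_k|=|\langle y-\Pi_ky,z\rangle|\le3\|f\|e^{k/2}\mu_k^{-1}\rho_n^{1/2}\to0.$$
Hence $\liminf_na_k\ge\delta$.

Take $\zeta=\delta-\mathrm ir$ with $r>0$. Then $\operatorname{Re}(1+c_k\zeta)\ge1+a_k\delta$. We also have the uniform bound $|1+c_k\zeta|\ge|\zeta|\operatorname{Im}(1/\zeta)>0$. Fatou's lemma applied to (2.4) yields $1+\delta^2\le|1+r+\mathrm i\delta|$, which is false for small $r$. ■

**Theorem 2.** *Let (1.1) and (1.4) hold. There is a Galerkin sequence $(X_n)$, depending only on the $B_j$ and $\lambda_j$, such that*
$$\|x_\alpha(X_n)-u\|\le C\big(K^+(\alpha)\gamma_n+\beta(\alpha)\big)\qquad\text{for all }n\text{ and }\alpha\in(0,1].$$
*In particular, $x_\alpha^h(X_n)\to u$ whenever $\alpha\to0$, $h/\alpha\to0$ and $K^+(\alpha)\gamma_n\to0$.*

*Proof.* By Theorem 1 and Lemma 2, it remains to make the spaces nested.

Let $Y$ be $(\alpha,K)$-regular, and let $T:Y\to X$ be linear with $\|Tv-v\|\le\frac14s_0(Y)\|v\|$. Since $s_0(Y)\le s_\alpha(Y)\le1$, we have $s_\alpha(TY)\ge\frac35s_\alpha(Y)$. The vector $v$ in (2.1) has norm at most $2K\|y\|$, so replacing it by $Tv$ increases the two right-hand sides by at most a factor $3/2$. Thus $TY$ is $(\alpha,3K)$-regular.

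By Lemma 2, we can select a subsequence $(Z_n)_{n\ge1}$ of $(Y_n)$ whose orthogonal projections $E_n$ satisfy
$$\|(I-E_{n+1})E_n\|\le2^{-n-2}\min_{l\le n}s_0(Z_l).$$
Then $T_n=\lim_{l\to\infty}E_l\cdots E_{n+1}|_{Z_n}$ exists and differs from the identity by at most $2^{-n-1}s_0(Z_n)$. Set $X_n=T_nZ_n$. These spaces are nested because $T_n=T_{n+1}E_{n+1}|_{Z_n}$. Their union is dense, and each is $(\alpha,CK^+(\alpha))$-regular for all $\alpha$. ■

We turn to the lower bound. That several Euclidean norms can lack a good common basis is familiar from the work of Zobin and Mityagin [13]. We need a quantitative obstruction for all Galerkin sequences. In the example below, the dominant subspaces of $B(\alpha)$ move in small steps as $\alpha$ decreases, and those of dimension $m$ sweep out one of dimension $m+1$.

Let $X=\ell_2$, with standard basis $e_1,e_2,\dots$, and put $x_l=0$ for $l\le0$. Let $\pi_m$ be the projection onto the first $m$ coordinates. For an integer $a$, define $J_a$ by
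$$J_ae_l=e_{l+1},\qquad J_ae_{l+1}=-e_l\qquad(l\ge1,\ l\equiv a\bmod2),$$
with $J_ae_1=0$ for even $a$. For $k\ge1$ with $2^a<k\le2^{a+1}$, set
$$t_k=\frac5{k+5},\qquad D_k=J_a+(-1)^kJ_{a+1},\qquad W_k=(I+t_kD_k)^{-1}W_{k-1},\qquad W_0=I.$$
The $D_k$ are skew-adjoint, $\|D_k\|\le2$, and $\sum t_k^2<\infty$. Hence $\|W_k\|\le1$ and $\|W_k^{-1}\|\le1/c_0$ for some $c_0>0$. The vectors $x^{(k)}=W_kx$ satisfy
$$x^{(k-1)}_l=x^{(k)}_l\pm t_kx^{(k)}_{l+1}\pm t_kx^{(k)}_{l-1},\qquad l\ge1.\tag{2.6}$$

Put $\kappa=200/(1-\lambda_1)$, $p_k=(k!)^{-\kappa}$ and $q_l=(l!)^{-10}$. Define
$$\langle B_0x,x\rangle=\sum_{k\ge1}p_k^2\|\pi_kx^{(k)}\|^2,\qquad \langle B_1x,x\rangle=\sum_{l\ge1}q_l^2x_l^2,\qquad B_2=\dots=B_N=0.\tag{2.7}$$
These operators are compact, $B_0$ has infinite rank, and $B_1$ is injective. Let $I_m$ be the set of integers in $[m/16,m/2]$.

**Lemma 3.** *For all large $m$ and every $i\in I_m$, there are $\alpha\in(0,1)$ and $\omega>0$ such that $\ln(1/\alpha)\asymp m\ln m$, $\sqrt\alpha\le\omega m^{-5}$, and*
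$$\omega\|\pi_mW_ix\|\le m^2|x|_\alpha\quad\text{for all }x,\tag{2.8}$$
$$|x|_\alpha\le\omega m^{-5}\|x\|\quad\text{if }\pi_mW_ix=0.\tag{2.9}$$

*Proof.* In this proof let $j=m-i$, $\theta=1+1/m$, $\Lambda=m^9$ and $S_k=t_1\cdots t_k$, with $S_0=1$. Note that $j\le15i$ and $t_i\asymp1/m$. Define $\omega$ and $\alpha$ by
$$\omega=p_it_i^{\,j}=\alpha^{\lambda_1/2}q_jS_i.$$
Stirling's formula gives
$$\ln\frac1\omega=(\kappa i+j)\ln m+O(m),\qquad \frac{\lambda_1}2\ln\frac1\alpha=\big((\kappa-1)i-9j\big)\ln m+O(m).$$
Since $(\kappa-1)i-9j-\lambda_1(\kappa i+j)\ge49i$, both assertions about $\alpha$ follow.

We have $i!/k!\ge(i/e)^{i-k}$ for $k\le i$. Thus, for large $m$,
$$p_i/p_k\le\Lambda^{k-i}\quad(k\le i),\qquad p_k/p_i\le\Lambda^{i-k}\quad(k\ge i).\tag{2.10}$$
The same holds with $q,j$ in place of $p,i$. For a given $x$, write $y_{k,l}=|x^{(k)}_{k+l}|$.

To prove (2.8), assume $|x|_\alpha\le\omega$. Then (2.7) and (2.10) give
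$$\|\pi_kx^{(k)}\|\le t_i^{\,j}\Lambda^{k-i}\quad(1\le k\le i),\qquad y_{0,l}\le S_i\Lambda^{l-j}\quad(1\le l\le j).\tag{2.11}$$
By (2.6),
$$y_{k,l}\le t_k^{-1}(y_{k-1,l}+y_{k,l-1})+y_{k,l-2}\qquad(1\le k\le i,\ 1\le l\le j).$$
Consider the arrays
$$U_{k,l}=(\theta/t_i)^{l+1}t_i^{\,j}\Lambda^{k-i},\qquad V_{k,l}=\theta^k(S_i/S_k)\Lambda^{l-j}.$$
Substituting them in the right-hand side gives $U_{k,l}$ and $V_{k,l}$ multiplied, respectively, by
$$\frac1{\Lambda t_k}+\frac{t_i}{\theta t_k}+\frac{t_i^2}{\theta^2}\qquad\text{and}\qquad\frac1\theta+\frac1{\Lambda t_k}+\frac1{\Lambda^2}.$$
As $t_k\ge t_i$, both factors are at most $1/\theta+O(m^{-2})<1$. By (2.11), $y_{k,l}\le U_{k,l}+V_{k,l}$ on the boundary, that is, for $k\ge1$, $l\in\{-1,0\}$ and for $k=0$, $l\ge1$. Induction extends this inequality to the whole rectangle. Hence $y_{i,l}\le e/t_i+e$ for $1\le l\le j$. Since also $\|\pi_ix^{(i)}\|\le1$, we get $\|\pi_mx^{(i)}\|=O(m^{3/2})$, which proves (2.8).

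To prove (2.9), let $\|x\|=1$ and $\pi_mx^{(i)}=0$. Now use (2.6) in the form
$$y_{k-1,l}\le t_ky_{k,l}+y_{k,l-1}+t_ky_{k,l-2}.$$
For $k\le i$ we have $t_k+m^{-3}+t_km^{-6}\le\theta t_k$. Downward induction from $k=i$ gives, for $0\le k\le i$,
$$y_{k,l}=0\quad(l\le j),\qquad y_{k,l}\le\theta^{i-k}(S_i/S_k)m^{3(l-j)}\quad(l>j).$$
Thus the terms with $k\le i$ and $l\le j$ in (2.7) vanish, and
$$\alpha^{\lambda_1/2}q_l|x_l|\le e\,\omega\,m^{-6(l-j)}\qquad(l>j).\tag{2.12}$$

For the remaining terms, put $\eta=\theta t_i$ and $[z]=\sup_l|z_l|\,\eta^{-\max\{m-l,0\}}$. This quantity is finite on $\ell_2$, and $[x^{(i)}]\le1$. For $k>i$,
$$[t_kD_kz]\le t_i(\eta^{-1}+\eta)[z]\le\Big(1-\frac1{2m}\Big)[z].$$
Hence $[x^{(k)}]\le2m[x^{(k-1)}]$, and $|x_l^{(k)}|\le(2m)^{k-i}\eta^{m-l}$ for every $l$. It follows that
$$p_k\|\pi_kx^{(k)}\|\le2p_k\eta^{\,j}(2m/\eta)^{k-i}\le2e\,\omega\,m^{-6(k-i)}\qquad(k>i).\tag{2.13}$$
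Summing the squares in (2.12) and (2.13) gives $|x|_\alpha=O(\omega m^{-6})$, which proves (2.9). ■

For a Galerkin sequence $(X_n)$, define
$$\sigma_n(k,m)=\min\{\|P_{X_n}W_k^*f\|:\ f\in\pi_mX,\ \|f\|=1\}.$$

**Lemma 4.** *For all large $n$ there are $m=m(n)$ and $i\in I_m$ such that $\sigma_n(i,m)\asymp1/m$, and $m(n)\to\infty$.*

*Proof.* We first find constants $C_1,m_0$, independent of $n$, such that for $m\ge m_0$
$$|\sigma_n(k,m)-\sigma_n(k-1,m)|\le C_1/m\qquad(k\in I_m),\tag{2.14}$$
$$\max_{k\in I_{m+1}}\sigma_n(k,m+1)\ge\min_{k\in I_m}\sigma_n(k,m)-C_1/m.\tag{2.15}$$
The first inequality follows from $\|W_k-W_{k-1}\|\le2t_k$.

The interval $(m/16,m/2]$ contains two consecutive dyadic intervals. Choose the one, $[2^a,2^{a+1}]$, with $a\equiv m\pmod2$. Then $2^a\in I_{m+1}$. Since $t_k-t_{k+1}=O(m^{-2})$, for $2^a<k<2^{a+1}$ we have
$$(I+t_{k+1}D_{k+1})^{-1}(I+t_kD_k)^{-1}=e^{-(t_k+t_{k+1})J_a}+O(m^{-2}).$$
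All factors are contractions, so the errors add. With $\vartheta_k=\sum_{2^a<l\le k}t_l$, we obtain
$$W_k=e^{-\vartheta_kJ_a}W_{2^a}+O(1/m),\qquad 2^a\le k\le2^{a+1}.$$
The numbers $\vartheta_k$ increase in steps $O(1/m)$ from $0$ to $5\ln2+o(1)>\pi$.

Let $f\in\pi_{m+1}X$ be a unit vector. The group $e^{-\vartheta J_a}$ preserves $\pi_{m+1}X$ and rotates the plane of $e_m,e_{m+1}$. Hence $f'=e^{-\vartheta J_a}f$ lies in $\pi_mX$ for some $\vartheta\in[0,\pi]$. For $k$ with $|\vartheta_k-\vartheta|=O(1/m)$, we get $\|W_k^*f'-W_{2^a}^*f\|=O(1/m)$. This proves (2.15).

Enlarge $m_0$ so that $4C_1/m_0<c_0$. Let $m=m(n)$ be the least integer $m\ge m_0$ with
$$\min_{k\in I_m}\sigma_n(k,m)<4C_1/m.$$
It exists because $\sigma_n(k,m)=0$ for $m>\dim X_n$. For fixed $k,m$ we have $\liminf_n\sigma_n(k,m)\ge c_0$, so $m(n)\to\infty$.

By minimality and (2.15) at level $m-1$, some $k\in I_m$ has $\sigma_n(k,m)\ge3C_1/m$. By (2.14), some $i\in I_m$ then satisfies $3C_1/m\le\sigma_n(i,m)\le4C_1/m$. ■

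**Theorem 3.** *Let the $B_j$ be given by (2.7). For $u\in\ell_2$ let $\varphi_j(x)=\frac12\langle B_j(x-u),x-u\rangle$, so that (1.4) holds. For every Galerkin sequence $(X_n)$ there are $\alpha_n\to0$ with the following properties.*

*(i) The linear operators $R_n:u\mapsto x_{\alpha_n}(X_n)$ satisfy $\|R_n\|\ge cK^-(\alpha_n)$ for all large $n$.*

*(ii) If $K(\alpha)\ge1$ and $K(\alpha)=o(K^-(\alpha))$ as $\alpha\to0$, then there are $u\in\ell_2$ and a subsequence along which*
$$K(\alpha_n)\gamma_n\to0,\qquad\|x_{\alpha_n}(X_n)\|\to\infty.$$

*Proof.* Take $m,i$ from Lemma 4, and then $\alpha_n=\alpha$ and $\omega$ from Lemma 3. Thus $\alpha_n\to0$ and $m\asymp K^-(\alpha_n)$. Let $f$ attain $\sigma=\sigma_n(i,m)$, and put $u=W_i^*f/\|W_i^*f\|$. Then $\langle f,W_iu\rangle\ge c_0$.

The adjoint of $\pi_mW_i:X_n\to\pi_mX$ is bounded below by $\sigma$. Hence there is $v\in X_n$ with $\pi_mW_i(v-u)=0$ and $\|v\|\le1/\sigma=O(m)$. For $x=R_nu$, minimality and (2.9) give
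$$|x-u|_\alpha^2\le|v-u|_\alpha^2+\alpha\|v\|^2=O(\omega^2m^{-8}).$$
By (2.8), $\|\pi_mW_i(x-u)\|=O(m^{-2})$. Therefore
$$c_0-O(m^{-2})\le\langle f,W_ix\rangle=\langle P_{X_n}W_i^*f,x\rangle\le\sigma\|x\|.$$
So $\|R_n\|\ge cm$, which proves (i).

For (ii), set $\varepsilon_n=(\|R_n\|K(\alpha_n))^{-1/2}$. By (i), $\varepsilon_nK(\alpha_n)\to0$ and $\varepsilon_n\|R_n\|\to\infty$. Choose successively $n_1<n_2<\cdots$ and $u_l\in\bigcup_nX_n$ such that
$$u_1,\dots,u_{l-1}\in X_{n_l},\qquad \|u_l\|=\varepsilon_{n_l}\le\tfrac1{10}\varepsilon_{n_{l-1}},\qquad\|R_{n_l}u_l\|\ge\tfrac12\|R_{n_l}\|\varepsilon_{n_l},$$
omitting the conditions that involve $l-1$ when $l=1$. For $u=\sum_lu_l$ we have $\gamma_{n_l}\le2\varepsilon_{n_l}$. By minimality, $\|R_nw\|\le\|w\|$ for $w\in X_n$. Consequently
$$\|R_{n_l}u\|\ge\big(\tfrac12-\tfrac19\big)\|R_{n_l}\|\varepsilon_{n_l}-2\varepsilon_{n_1}\to\infty.\qquad■$$

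**Remarks.** The choice $K\equiv1$ in Theorem 3 shows that, for the operators (2.7), no Galerkin sequence gives convergence for all $u$ when $\alpha\to0$ and $n\to\infty$ independently. This happens even with exact data.

The obstruction comes from the dependence of the weights on $\alpha$. If all weights $\alpha^{\lambda_j}$ are replaced by $1$, the span of the first $n$ eigenvectors of $\sum_jB_j$ is $(\alpha,1)$-regular. The proof of Theorem 1 then gives convergence with no relation between $\alpha$ and $n$.

## 3. AN APPLICATION

Consider a consistent system of equations of the first kind
$$G_jx=f_j,\qquad j=0,\dots,N.\tag{3.1}$$
Let the linear operators $G_j:X\to L^2(\Omega_j)$ be compact with trivial common kernel, and let $G_0$ have infinite rank. Its solution $u$ is the common minimizer of
$$\varphi_j(x)=\int_{\Omega_j}\psi_j\big((G_jx-f_j)(t)\big)\,dt,\tag{3.2}$$
where $\psi_j\in C^2(\mathbb R)$, $\psi_j(0)=\psi_j'(0)=0$ and $c\le\psi_j''\le C$. Condition (1.4) holds with $B_j$ proportional to $G_j^*G_j$. The spaces $Y_n$ given by the rule are thus independent of the $f_j$ and $\psi_j$. They have dimension exactly $n$, but need not be nested.

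For mildly ill-posed systems, a Hölder source condition on $B_0$ removes the relation between $\alpha$ and $n$.

**Theorem 4.** *Let (1.1) and (1.4) hold. Assume that*

*(i) $cn^{-R}\le\tau_n\le\rho_n\le Cn^{-r}$ for some $R\ge r>0$;*

*(ii) $u=B_0^\nu f$ for some $f\in X$ and $0<\nu\le1/2$;*

*(iii) the spaces $Y_n$ are chosen by the rule.*

*Then, for all $n\ge1$, $\alpha\in(0,1]$ and $h\ge0$,*
$$\|x_\alpha^h(Y_n)-u\|\le C\Big(\frac h\alpha+\alpha^\nu+n^{-r\nu}K^+(1/n)\Big).$$

*Proof.* Fix $n$ and a unit vector $y\perp Y_n$. The numbers $|a_k|$ and $b_k$ in Lemma 1 are at most $1/s_0(Y_n)$. We may therefore differentiate (2.4) along the real axis at $\zeta=0$, where equality holds. This gives $\sum_k\mu_ka_k=0$ for every unit $x\in Y_n$, that is, $\sum_k\mu_k\Pi_ky=0$.

Now choose $x$ with $|x|_1^2\le\rho_n$, so that $d_k\le\rho_n^{1/2}$ for all $k$. By Lemma 1,
$$|y|_0\le\sum_k\mu_k|y-\Pi_ky|_{(k)}=\sum_k\mu_kb_kd_k\le\rho_n^{1/2}.$$
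Jensen's inequality gives $\|B_0^\nu y\|\le\rho_n^\nu$, and hence $\operatorname{dist}(u,Y_n)\le\rho_n^\nu\|f\|$.

Since $B(\alpha)\ge B_0$, we also have $\beta(\alpha)\le\alpha^\nu\|f\|$. By (i) and Lemma 2, $Y_n$ is $(\alpha,CK^+(1/n))$-regular for every $\alpha$. Thus (2.2) yields
$$\|x_\alpha(Y_n)-u\|\le C\big(\alpha^\nu+n^{-r\nu}K^+(1/n)\big).$$
In particular, the elements $x_\alpha(Y_n)$ are uniformly bounded, and (2.3) completes the proof. ■

For $0<h\le1$, the choice $\alpha=h^{1/(1+\nu)}$ gives the error
$$O\big(h^{\nu/(1+\nu)}+n^{-r\nu}K^+(1/n)\big)$$
for all $n$ at once. On this class of problems and subspaces, the estimate needs neither the lower bound on $\alpha$ in terms of $\gamma_n$ nor the invariance of the subspaces assumed in [11, Theorem 3].
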